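# The Learning Dichotomy for Gate Bases Does Not Need Post's Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dalmau's dichotomy theorem says that boolean formulas over a finite basis of gates are either learnable with $n+1$ queries or, under cryptographic assumptions, not polynomially predictable even with membership queries. The known proof of hardness rests on Post's classification of all boolean clones, followed by a reduction for each of three special functions. We prove the whole theorem without clone theory, using one reduction for all hard bases. The target formula is stored as the program of a universal formula, and the program is spelled with two input variables that stand for 0 and 1. A query that gives these variables the same value erases the program, and so is easy to answer. The only result we take from the literature is the hardness of formulas over $\{\mathrm{AND},\mathrm{OR},\mathrm{NOT}\}$.

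## 1 Introduction

Under standard cryptographic assumptions, formulas over $\mathcal B=\{\mathrm{AND},\mathrm{OR},\mathrm{NOT}\}$ cannot be learned efficiently from random examples [7], and membership queries do not help [2]. Dalmau [4] determined what happens when $\mathcal B$ is replaced by any other *basis*, that is, by any finite set $F$ of boolean functions, called *gates*.

Write $\mathrm{FOR}(F)$ and $\mathrm{CIR}(F)$ for the formulas and circuits built from variables and gates of $F$. Constants are not supplied for free. A function is called

(a) *disjunctive* if it has the form $c_0\vee\bigvee_i(c_i\wedge x_i)$,

(b) *conjunctive* if it has the form $c_0\wedge\bigwedge_i(c_i\vee x_i)$,

(c) *linear* if it has the form $c_0\oplus\bigoplus_i(c_i\wedge x_i)$,

with coefficients $c_0,\dots,c_n\in\{0,1\}$. A basis is *basic* if one of these three forms fits all of its gates. The dichotomy is that basic bases are easy to learn and all others are hard.

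The hardness proof in [4] reads off from Post's lattice [9] that a non-basic basis generates $x\vee(y\wedge z)$, $x\wedge(y\vee z)$ or the majority function. It then gives a reduction for each, two of them dual to each other. Ten Cate [3] pointed out that this argument establishes hardness only for circuits, and added the step needed for formulas.

The three functions serve the following purpose. It is elementary that a non-basic basis simulates AND and OR with the help of constants, and one can replace the constants by two new variables $v_0,v_1$. But a learner may then ask queries with $(v_0,v_1)\ne(0,1)$, and the answers may depend on the internal structure of the target. In [4], one of the three functions is placed at the output to mask this dependence.

Our proof needs no mask. We use a single, publicly known formula, and the target determines only which of $v_0,v_1$ is written at certain leaves. If $v_0=v_1$, that choice has no effect. The remaining setting $(1,0)$ is answered by complementation if the basis is self-dual, and is ruled out by a small substitution if it is not. We neither use nor reprove the fact that $F$ generates one of the three functions. The construction yields formulas of polynomial size directly.

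This way of making wrong constants harmless is our contribution. The other ingredients are known, and we include their short proofs. Lemmas 2 and 3 adapt textbook steps from the proof of Post's completeness criterion; see also Goldschlager and Parberry [5] on bases with constants. Lemma 4 combines the balancing argument of Spira [10] and Wegener [12], which Thomas [11] applied to changes of basis, with Dalmau's version [4, Lemma 3] of the variable doubling of [6]. Variables in place of constants appear in [4], as does the complementation step in the case of majority. Writing a target into a universal evaluator is a familiar device in prediction-preserving reductions; compare [8].

## 2 Learning Preliminaries

The basis is fixed throughout, and constant gates are regarded as unary. The *size* of a formula or circuit is its number of nodes. We identify a formula with the function it computes, and write $\bar x$ for the bitwise complement of $x$.

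In *exact learning* [1], the learner must output a representation of an unknown target $t:\{0,1\}^n\to\{0,1\}$. A *membership query* returns $t(x)$ for a chosen $x$. An *equivalence query* either confirms a chosen hypothesis or returns a point where it differs from $t$. A learner that has determined the target may output it without a confirming query.

In *prediction with membership queries* [2], the learner receives $n$, a bound $s$ on the size of the target, and $\varepsilon>0$. It may ask membership queries and draw labelled examples from an unknown distribution. It then receives a fresh point from that distribution and, with no further queries, must guess its label with error probability at most $\varepsilon$. A class is *polynomially predictable with membership queries* if some learner does this, for all targets and distributions, in time polynomial in $n$, $s$ and $1/\varepsilon$.

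By *the cryptographic assumption* we mean that at least one of the following is intractable, in the sense of [2]: testing quadratic residues modulo a composite, inverting RSA encryption, or factoring Blum integers. Like [4], we start from the following result.

**Theorem 1** (Angluin and Kharitonov [2]). *Under the cryptographic assumption, $\mathrm{FOR}(\mathcal B)$ is not polynomially predictable with membership queries.*

We transfer hardness by the usual kind of reduction [2, 4].

**Definition 1.** *$\mathrm{FOR}(\mathcal B)$ reduces to $\mathrm{FOR}(F)$ if, for all $n$ and $s$, each $\Phi\in\mathrm{FOR}(\mathcal B)$ with $n$ variables and size at most $s$ can be assigned a formula $T_\Phi\in\mathrm{FOR}(F)$ so that:*

1. *The size of $T_\Phi$ is polynomial in $n$ and $s$.*
2. *$T_\Phi(e(x))=\Phi(x)$ for all $x$, where $e$ is a polynomial-time map that does not depend on $\Phi$.*
3. *Given $n$, $s$ and any assignment $w$, one can compute $T_\Phi(w)$ in polynomial time using membership queries to $\Phi$.*

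**Lemma 1.** *If $\mathrm{FOR}(\mathcal B)$ reduces to $\mathrm{FOR}(F)$ and the latter class is polynomially predictable with membership queries, then so is the former.*

**Proof.** Run the predictor for $\mathrm{FOR}(F)$ with the size bound from (1). Apply $e$ to the random examples and to the test point, keeping the labels, and answer membership queries by (3). The predictor sees exactly the target $T_\Phi$ under the image of the original distribution. By (2), its guess is correct for $\Phi$ whenever it is correct for $T_\Phi$. ∎

## 3 Constants

We first see what a non-basic basis can do when constants are allowed. Call a function *available* if it is computed by a formula with gates from $F$, possibly with constants at some leaves, in which each variable occurs exactly once. In particular, fixing some arguments of a gate gives an available function.

**Lemma 2.** *If $F$ is not basic, then AND and OR are available.*

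**Proof.** Suppose first that every gate is monotone. A monotone function whose minimal true points each contain at most one 1 is disjunctive. So some gate has a minimal true point with at least two 1s. Leaving two of these coordinates free, and fixing all others as in that point, gives AND. Dually, a non-conjunctive gate has a maximal false point with at least two 0s, which gives OR.

Otherwise some gate drops from 1 to 0 when a single argument is raised, so NOT is available. Write a non-linear gate as a multilinear polynomial over $\mathrm{GF}(2)$, and choose a smallest monomial among those of degree at least two. Leave two of its variables $x,y$ free, set its other variables to 1, and set all remaining variables to 0. By minimality, no other surviving monomial contains both $x$ and $y$. The result therefore has the form
$$xy\oplus\alpha x\oplus\beta y\oplus\gamma=(x\oplus\beta)(y\oplus\alpha)\oplus(\alpha\beta\oplus\gamma).$$
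Negating inputs and output as needed gives AND, and De Morgan's law gives OR. ∎

Next we find substitutes for the constants within $\mathrm{FOR}(F)$. The basis $F$ is *self-dual* if $f(\bar w)=\neg f(w)$ for every gate $f$ and every $w$. By induction, all formulas in $\mathrm{FOR}(F)$ then satisfy the same identity.

**Lemma 3.** *For every basis $F$ there are formulas $L(a,b),H(a,b)\in\mathrm{FOR}(F)$ with $L(0,1)=0$ and $H(0,1)=1$ such that, unless $F$ is self-dual, $L\le H$ everywhere.*

**Proof.** If $F$ is self-dual, take $L=a$ and $H=b$. Otherwise $f(w)=f(\bar w)$ for some gate $f$ and some $w$. Give $f$ the argument $a$ where $w$ has a 0, and $b$ where it has a 1. The resulting formula $h(a,b)$ is symmetric, since $h(0,1)=h(1,0)$.

Put $u(a)=h(a,a)$ and $k(a,b)=u(h(a,b))$. If $u$ is constant, so is $k$. If not, $k$ is symmetric and $k(a,a)=u(u(a))=a$, so $k$ is AND or OR. Take $(L,H)=(k,b)$ if $k$ is 0 or AND, and $(L,H)=(a,k)$ if $k$ is 1 or OR. ∎

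## 4 The Dichotomy Theorem

**Theorem 2** (Dalmau's dichotomy). *Let $F$ be a finite basis. If $F$ is basic, then $\mathrm{CIR}(F)$ is exactly learnable in polynomial time with $n+1$ membership queries alone, and also with $n+1$ equivalence queries alone. If $F$ is not basic, then under the cryptographic assumption $\mathrm{FOR}(F)$ is not polynomially predictable with membership queries.*

Since formulas are circuits, both halves hold for both representations.

**Proof of Theorem 2.** Let $F$ be basic. Each of the forms (a), (b), (c) is preserved by composition, so the target $t$ has the same form as the gates. We treat (a) and (c), as (b) is dual to (a).

*Membership queries.* Query the zero vector and the $n$ unit vectors. The first answer is $c_0$. In the linear case the others are $c_0\oplus c_i$. In the disjunctive case, either $c_0=1$ and $t$ is constant, or the other answers are the $c_i$.

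*Equivalence queries, linear case.* Propose any linear function consistent with the counterexamples so far, found by Gaussian elimination. The consistent coefficient vectors form an affine space, initially of dimension $n+1$. Each counterexample lowers the dimension, so $n+1$ queries determine $t$.

*Equivalence queries, disjunctive case.* Start with all coefficients equal to 1. We maintain that each is at least the corresponding coefficient of $t$, so any counterexample $x$ has $t(x)=0$. On receiving $x$, clear $c_0$ and every $c_i$ with $x_i=1$. This preserves the invariant and changes at least one coefficient. Again $n+1$ queries determine $t$.

Now let $F$ be non-basic. Theorem 3 below shows that $\mathrm{FOR}(\mathcal B)$ reduces to $\mathrm{FOR}(F)$, and the conclusion follows from Lemma 1 and Theorem 1. ∎

**Remark 1.** The hypotheses above are coefficient vectors, as in [4]. They can also be taken in $\mathrm{CIR}(F)$. Let $\mathcal U$ be the set of at most four unary functions computed over $F$. If no gate depends on more than one argument, then $F$ is linear, and a consistent hypothesis is found among the functions $u(x_i)$ with $u\in\mathcal U$. Otherwise some gate $f$ depends on, say, its first two arguments.

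- If $F$ is disjunctive, then $f(x,y,\dots,y)=x\vee y$, which yields every non-constant hypothesis. Start with $c_0=0$ if $1\notin\mathcal U$. The hypothesis 0 arises only if it is the target. The conjunctive case is dual.
- If $F$ is linear, then $g(x,y,z)=f(x,y,z,\dots,z)$ satisfies $g(g(x,y,z),z,z)=x\oplus y\oplus z$. So every function $u(x_1)\oplus\bigoplus_{i\in S}(x_i\oplus x_1)$ with $u\in\mathcal U$ has an explicit circuit of size $O(n)$. The target is one of these, with $u(x)=t(x,\dots,x)$. A consistent one is found by Gaussian elimination for each $u$.

### 4.1 One Reduction for All Non-Basic Bases

We first place all targets of a given size inside one monotone formula. Its variables are $x=(x_1,\dots,x_n)$, $y=(y_1,\dots,y_n)$ and a list $p$ of *program variables*.

**Lemma 4.** *Given $n$ and $s$, one can construct in time polynomial in $n$ and $s$ a formula $M(x,y,p)$ over $\{\mathrm{AND},\mathrm{OR}\}$ with the following property. For every $\Phi\in\mathrm{FOR}(\mathcal B)$ with $n$ variables and size at most $s$, there is a bit string $\pi$ such that*
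$$M(x,y,\pi)=\begin{cases}\Phi(x)&\text{if }y=\bar x,\\ 0&\text{if }x_i=y_i=0\text{ for some }i,\\ 1&\text{otherwise.}\end{cases}\tag{$*$}$$

**Proof.** Write $z=(x,y)$ and define
$$U_0=p_0\vee\bigvee_{i=1}^{2n}(p_i\wedge z_i),\qquad U_{d+1}=U_d\vee(U_d'\wedge U_d''),$$
where the three copies of $U_d$ share $z$ but have disjoint program variables.

We claim that $U_d$ can be programmed to compute any formula $\Psi(z)$ made of AND, OR and constants that has $\ell\le(3/2)^d$ occurrences of variables. If $\ell\le1$, then $\Psi$ computes a constant or a variable, and we program every copy of $U_0$ to compute it. This covers $d=0$.

If $\ell\ge2$, walk down from the root, always to a child with the most occurrences. Stop at the first subformula $\Theta$ with at most $2\ell/3$ occurrences. It has more than $\ell/3$, since its parent has more than $2\ell/3$. Let $\Psi_c$ be $\Psi$ with $\Theta$ replaced by the constant $c$. By monotonicity,
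$$\Psi=\Psi_0\vee(\Theta\wedge\Psi_1).$$
Each of the three parts has at most $2\ell/3$ occurrences, so the claim follows by induction on $d$.

Now take $d=\lceil\log_{3/2}s\rceil$ and
$$M=\Big(U_d\vee\bigvee_{i=1}^n(x_i\wedge y_i)\Big)\wedge\bigwedge_{i=1}^n(x_i\vee y_i).$$
Its size is $O(3^dn)=O(s^3n)$. Given $\Phi$, push its negations to the leaves, replace each $\neg x_i$ by $y_i$, and let $\pi$ program $U_d$ to compute the result. This gives the first line of $(*)$. The other two lines hold whatever $U_d$ computes. ∎

**Theorem 3.** *If $F$ is not basic, then $\mathrm{FOR}(\mathcal B)$ reduces to $\mathrm{FOR}(F)$.*

**Proof.** Take $M(z,p_1,\dots,p_m)$ from Lemma 4, where $z=(x,y)$. Replace each AND and OR by its formula from Lemma 2. No subformula is duplicated, so the size grows by a constant factor. Then replace the constants 0 and 1 at the leaves by new variables $v_0$ and $v_1$. We obtain a formula $G\in\mathrm{FOR}(F)$, *constructed from $n$ and $s$ alone*, with
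$$G(z,p,v_0,v_1)=M(z,p)\quad\text{when }(v_0,v_1)=(0,1).$$

Given $\Phi$, let $\pi=\pi_1\dots\pi_m$ be its program, and spell it with the variables $v_0$ and $v_1$:
$$G_\pi(z,v_0,v_1)=G(z,\,v_{\pi_1},\dots,v_{\pi_m},\,v_0,v_1).$$
With $L$ and $H$ from Lemma 3, define
$$T_\Phi(z,a,b)=G_\pi\big(z,L(a,b),H(a,b)\big).$$
This formula belongs to $\mathrm{FOR}(F)$ and has size $O(s^3n)$, which is condition (1) of Definition 1. Condition (2) holds with $e(x)=(x,\bar x,0,1)$, because
$$T_\Phi(x,\bar x,0,1)=G_\pi(x,\bar x,0,1)=M(x,\bar x,\pi)=\Phi(x).$$

For condition (3), let $(z,a,b)$ be any assignment, and compute $v_0=L(a,b)$ and $v_1=H(a,b)$. We must find $G_\pi(z,v_0,v_1)$ without knowing $\pi$.

- If $v_0=v_1$, the value is $G(z,v_0,\dots,v_0)$. It does not involve $\pi$, and we compute it by evaluating $G$.
- If $(v_0,v_1)=(0,1)$, the value is $M(z,\pi)$. By $(*)$, it takes at most one membership query to $\Phi$.
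- If $(v_0,v_1)=(1,0)$, then $F$ is self-dual by Lemma 3. The value is therefore $\neg G_\pi(\bar z,0,1)$, which the previous case provides. ∎

**Remark 2.** Dalmau also notes that a weaker cryptographic assumption suffices for circuits. Our argument covers this too, since it reduces $\mathrm{CIR}(\mathcal B)$ to $\mathrm{CIR}(F)$ in the same way. By De Morgan's laws, a circuit of size $s$ becomes a monotone circuit in $(x,\bar x)$ with fewer than $2s$ gates. In place of $U_d$, use a sequence of $2s$ nodes, the last being the output. Node $j$ computes $\big(\bigvee_i(p_{ji}\wedge w_i)\big)\wedge\big(\bigvee_i(p'_{ji}\wedge w_i)\big)$, where the $w_i$ range over the inputs $z$ and the earlier nodes. It can be programmed as an AND, an OR or a copy of earlier values. The rest of the proof is unchanged. So any assumption under which $\mathrm{CIR}(\mathcal B)$ is unpredictable with membership queries gives the same conclusion for every non-basic $F$.
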